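# Column sufficient, principally unimodular complementarity problems are box-TDI

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap proved that Rothblum's system for bipartite stable matchings is totally dual integral. We derive this from a Hoffman–Kruskal type theorem for linear complementarity problems. For an integer matrix $M$, the solution set is an integer polyhedron for every integer vector $q$ if and only if $M$ is column sufficient and principally unimodular. In that case, every rational system that describes the solution set and contains the inequalities $z\geqslant0$, $Mz+q\geqslant0$ is box-TDI. We show that bipartite preference systems give matrices of this kind. This yields a box-TDI description, with linearly many inequalities, of the stable outcomes of a one-to-one bipartite market with integer transfers and strict quasi-linear preferences.

## 1 Introduction

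The two classical models of a matching market are the assignment game of Shapley and Shubik [20] and the marriage model of Gale and Shapley [13]. The polyhedral theory of the first rests on total unimodularity, that is, on the theorem of Hoffman and Kruskal [14]. For the second, Vande Vate [23] and Rothblum [19] found linear descriptions, and Király and Pap [17] used rotations to prove total dual integrality. Their theorem was carried over to non-bipartite graphs with an integer polytope by Chen, Ding, Hu and Zang [7], and to kernel ideal orientations of line multigraphs by Xiao [24]. Recently Barbato and Lancini [2] proved that the stable marriage polytope is box-TDI.

Rothblum's matrix is not totally unimodular. If every node of a 6-cycle prefers its edge in a fixed perfect matching, then the stability inequalities of the other three edges contain a submatrix of determinant $\pm2$.

We show that only the *principal* minors matter, and that one theorem covers both models.

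- If the integer matrix of a linear complementarity problem is column sufficient, then optimizing an integer cost over the solutions has a dual optimum whose common denominator is a principal minor (Theorem 3.1).
- We characterize the integer matrices whose solution sets are integer polyhedra for all integer data (Theorem 3.2). These solution sets have box-TDI descriptions, and they have a totally unimodular parametrization that takes the place of rotations (Theorem 2.3).
- Bipartite preference systems give such matrices (Lemma 3.4). We obtain a box-TDI system for stable marriage with integer transfers (Theorem 3.5), whose case of zero surplus gives the theorems of [19], [17] and [2].
- As a consequence, popular maximum matchings of a bipartite graph have an extended formulation with linearly many inequalities (Corollary 3.7). Kavitha's formulation [16] uses up to linearly many copies of each edge.

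The closest earlier work concerns primal integrality. Cunningham and Geelen [11] proved that all basic solutions are integer for all integer data if and only if the matrix is principally unimodular. Chandrasekaran, Kabadi and Sridhar [6] studied when an integer solution exists. The primal part of Theorem 3.2 is a short step from these papers and [9]. The new parts are the dual integrality, the totally unimodular structure and the link with stable matchings. The total dual integrality of Sumita, Kakimura and Makino [21] is a different notion, defined through a dual complementarity problem. We do not address the complexity of recognizing principal unimodularity.

Let $M\in\mathbb Z^{n\times n}$ and $q\in\mathbb Z^n$, and write $w=Mz+q$. The solution set of the *linear complementarity problem* is
$$S(M,q)=\{z\in\mathbb R^n:\ z\geqslant0,\ w\geqslant0,\ z^Tw=0\}.$$
The matrix $M$ is *principally unimodular* if all its principal minors are $0$ or $\pm1$. The empty minor is 1. The matrix is *column sufficient* if $z_i(Mz)_i\leqslant0$ for all $i$ implies $z_i(Mz)_i=0$ for all $i$. It is *positive semidefinite* if $z^TMz\geqslant0$ for all $z$, where symmetry is not required. Positive semidefinite matrices are clearly column sufficient.

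The *slack* of an inequality $az\geqslant\beta$ is the affine function $az-\beta$. Suppose that a system has slacks $\sigma_k$, and that the minimum of $cz$ over it is $\mathrm{opt}$. A dual optimal solution is then a vector $y\geqslant0$ for which
$$cz-\mathrm{opt}=\sum_k y_k\sigma_k(z)\qquad\text{for every }z\in\mathbb R^n. \tag{1}$$
The system is *TDI* if $y$ can be chosen integer whenever $c$ is integer and the minimum is finite. It is *box-TDI* if it remains TDI after adding arbitrary rational bounds on the variables. A polyhedron, possibly empty, is *integer* if it is the convex hull of its integer points.

Besides linear programming duality, we use the following known results.

- A TDI system with integer data defines an integer polyhedron [12].
- If $M$ is positive semidefinite and $z\geqslant0$, $w\geqslant0$ is feasible, then $S(M,q)\neq\emptyset$ [8].
- Let $A$ be totally unimodular, $b$ integer, and $P=\{\lambda\geqslant0: A\lambda\leqslant b\}$. For every positive integer $k$, each integer point of $kP$ is a sum of $k$ integer points of $P$ [3].

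## 2 Rotations

In this section we describe how the solutions of a complementarity problem arise from one of them. We identify $z$ with $\eta=(z,w)\in\mathbb R^{2n}$, so that $w=Mz+q$ becomes
$$C\eta=q,\qquad\text{where } C=[\,-M\ \ I\,].$$
The coordinates of $\eta$, and hence the columns of $C$, come in $n$ pairs $\{z_i,w_i\}$. A set of coordinates is *admissible* if it contains at most one member of each pair. It is *independent* if the corresponding columns of $C$ are linearly independent. An admissible independent set $B$ of size $n$ is a *complementary basis*. In this case $\det C_B$ is, up to sign, a nonzero principal minor of $M$.

The next two claims are standard (see [9] and [4]). We include the short proofs.

**Claim 2.1.** *Let $M$ be column sufficient, let $S(M,q)\ne\emptyset$, and let $Y$ be the set of coordinates that are positive in some solution. Then $Y$ is admissible, and the solutions are exactly the vectors satisfying*
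$$C\eta=q,\qquad \eta\geqslant0,\qquad \eta_j=0\ \text{ if } j\notin Y. \tag{2}$$

*Proof.* For two solutions $(z,w)$ and $(z',w')$ we have
$$(z_i-z_i')(w_i-w_i')=-z_iw_i'-z_i'w_i\leqslant0\qquad\text{for every } i.$$
Since $w-w'=M(z-z')$, column sufficiency gives $z_iw_i'=0$. Thus $Y$ is admissible. It follows that every vector satisfying (2) is a solution. The converse holds by the definition of $Y$. □

**Claim 2.2.** *If $M$ is column sufficient, then every admissible independent set is contained in a complementary basis.*

*Proof.* Let $J$ be a maximal admissible independent set, and suppose that it misses the pair $\{z_i,w_i\}$. Then both columns of this pair are spanned by the columns in $J$. Hence some vector $(z,w)$ in the kernel of $C$ has $z_i=1$, $w_i=-1$, and all its other nonzero coordinates in $J$. For this vector $w=Mz$, $z_iw_i=-1$, and $z_kw_k=0$ for $k\ne i$. This contradicts column sufficiency. □

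**Theorem 2.3.** *Let the integer matrix $M$ be column sufficient and principally unimodular, let $q$ be integer, and let $S(M,q)\neq\emptyset$. There are an integer solution $\eta^*$ and a totally unimodular $2n\times d$ matrix $R$ such that $\lambda\mapsto\eta^*+R\lambda$ is a bijection from*
$$\{\lambda\in\mathbb R^d:\ \lambda\geqslant0,\ \eta^*+R\lambda\geqslant0\}$$
*to the solution set. Under this bijection, integer points correspond exactly to integer solutions.*

*Proof.* Let $J$ be any maximal independent subset of $Y$. By Claims 2.1 and 2.2 it lies in a complementary basis $B$, and $\det C_B=\pm1$. Therefore:

$(*)$ every integer vector in the column space of $C_Y$ is an integer combination of the columns of $C_J$.

Choose $J$ so that it defines a basic feasible solution $\eta^*$ of (2). By $(*)$, $\eta^*$ is integer, and $C_Y=C_JT$ for an integer matrix $T=[\,I\ \ T'\,]$.

Let $J'$ be another maximal independent subset of $Y$. Then $C_{J'}=C_JT_{J'}$, and $(*)$ applied to $J'$ shows that $T_{J'}^{-1}$ is integer. So every nonzero maximal minor of $T$ is $\pm1$, which means that $T'$ is totally unimodular.

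The equations in (2) say that $\eta_J=\eta_J^*-T'\lambda$, where $\lambda=\eta_{Y\setminus J}$. Let $R$ consist of $-T'$ on $J$, the identity matrix on $Y\setminus J$, and zero rows outside $Y$. This matrix has the required properties. □

The columns of $R$ play the role that rotations have in [17]. They are $\{0,\pm1\}$ exchanges, and their feasible combinations are governed by a totally unimodular system.

**Corollary 2.4.** *Under the assumptions of Theorem 2.3, let $\eta$ be a solution and $k$ a positive integer such that $k\eta$ is integer. Then $\eta$ is the average of $k$ integer solutions, each lying between $\lfloor\eta\rfloor$ and $\lceil\eta\rceil$.*

*Proof.* Apply the decomposition theorem of [3] to the system $\lambda\geqslant0$, $\lfloor\eta\rfloor\leqslant\eta^*+R\lambda\leqslant\lceil\eta\rceil$. □

## 3 Polyhedral results

### 3.1 Arbitrary matrices

By a *description* of $S(M,q)$ we mean a finite rational system of linear inequalities in $z$ that contains $z\geqslant0$ and $Mz+q\geqslant0$, and whose solution set is $S(M,q)$. The remaining inequalities, and their scaling, are arbitrary.

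**Theorem 3.1.** *Let $M$ be an integer column sufficient matrix and $q$ an integer vector. Take any description of $S(M,q)$, and add any rational bounds on the coordinates of $z$ and $w$. If $c$ is integer and the minimum of $cz$ over this system is finite, then there are a nonzero principal minor $\Delta$ of $M$ and a dual optimal solution $y$ such that $\Delta y$ is integer.*

*Proof.* By Claim 2.1, we are minimizing $cz$ over (2) with additional bounds. This is a linear program in the variables $\eta_Y$, with equations $C_Y\eta_Y=q$ and bounds on the variables. Let $\eta^*$ be an optimal basic solution, with an optimal basis $J$. Thus $J$ is a maximal independent subset of $Y$. The reduced cost of $j\in Y\setminus J$ is positive only if $\eta^*_j$ is at its lower bound, and negative only if $\eta^*_j$ is at its upper bound.

Extend $J$ to a complementary basis $B$ by Claim 2.2, and let $\Delta$ be the corresponding principal minor. The maximality of $J$ gives $B\cap Y=J$. Eliminating $\eta_B$ by means of $C\eta=q$, we get the identity
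$$cz-\mathrm{opt}=\sum_{j\notin B}r_j(\eta_j-\eta_j^*)\qquad\text{for every }z\in\mathbb R^n. \tag{3}$$
By Cramer's rule, every $\Delta r_j$ is an integer.

On the affine space where $C\eta=q$ and $\eta$ vanishes outside $Y$, the coordinates in $Y\setminus J$ are free parameters. Restricting (3) to this space shows that for $j\in Y\setminus J$ the number $r_j$ is the reduced cost of $j$. So each nonzero term of (3) with $j\in Y\setminus J$ is $|r_j|$ times the slack of an inequality of our system.

The remaining terms are $r_j\eta_j$ with $j\notin Y$. Here $\eta_j$ is a slack, but $r_j$ may be negative. The maximum of $\sum_{j\notin Y}\eta_j$ over the description is 0. By duality there are rational numbers $\mu_k\geqslant0$ such that
$$0=\sum_{j\notin Y}\eta_j+\sum_k\mu_k\sigma_k(z)\qquad\text{for every }z\in\mathbb R^n, \tag{4}$$
where the $\sigma_k$ are the slacks of the description. Choose an integer $\kappa\geqslant\max_j|r_j|$ for which $\kappa\mu$ is integer, and add $\kappa$ times (4) to (3). The result has the form (1), and its coefficients are nonnegative integer multiples of $1/|\Delta|$. □

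**Theorem 3.2.** *For a square integer matrix $M$ the following are equivalent:*

*(i) $M$ is column sufficient and principally unimodular;*

*(ii) for every integer $q$, the set $S(M,q)$ has a description, and every description is box-TDI;*

*(iii) for every integer $q$, the set $S(M,q)$ is an integer polyhedron.*

*Proof.* Assume (i). By Claim 2.1 we get a description by adding $\sum_{j\notin Y}\eta_j\leqslant0$ to $z\geqslant0$, $w\geqslant0$. If there is no solution, we add $0\geqslant1$ instead. Every description is box-TDI by Theorem 3.1, so (ii) holds.

Assume (ii). Scaling the additional inequalities of a description gives a description with integer data. It is TDI, so (iii) follows by [12].

Assume (iii), and suppose that $z$ violates column sufficiency. Put $v=Mz$. The sign pattern of $(z,v)$ is defined by homogeneous rational linear conditions on $z$, so we may take $z$ to be integer. Writing $z^\pm$ and $v^\pm$ for the positive and negative parts, let
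$$q=v^+-Mz^+=v^--Mz^-.$$
Since $z_iv_i\leqslant0$ for all $i$, both $(z^+,v^+)$ and $(z^-,v^-)$ are solutions. Their midpoint violates complementarity at an index where $z_iv_i<0$. This contradicts the convexity of $S(M,q)$.

It remains to prove principal unimodularity. Let $M[H]$ be a nonsingular principal submatrix, and let $b\in\mathbb Z^H$. Choose $a\in\mathbb Z^H$ such that $z_H:=M[H]^{-1}b+a$ is positive, and let $z$ be zero outside $H$. Put $q_H=-M[H]z_H$, which is an integer vector. For $i\notin H$, choose an integer $q_i$ so large that $w_i>0$.

Then $z$ is a solution. Any solution $z'$ close enough to $z$ vanishes outside $H$ and has $w'_H=0$, so $z'=z$. By convexity $S(M,q)=\{z\}$, and hence $z$ is integer. Thus $M[H]^{-1}b$ is integer for every integer $b$, and $\det M[H]=\pm1$. □

If $M$ is skew-symmetric, then it is column sufficient and $z^Tw=q^Tz$. This gives an explicit description.

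**Corollary 3.3.** *Let $M$ be an integer skew-symmetric matrix. The system*
$$z\geqslant0,\qquad Mz+q\geqslant0,\qquad q^Tz\leqslant0$$
*is TDI for every integer $q$ if and only if $M$ is principally unimodular. In that case it is box-TDI.* □

For $M=\begin{pmatrix}0&A^T\\-A&0\end{pmatrix}$ and $q=(-c,b)$, the solutions are the optimal primal–dual pairs of $\max\{cx: x\geqslant0,\ Ax\leqslant b\}$. The nonzero principal minors of $M$ are the squares of the nonzero minors of $A$. For these matrices, Theorem 3.2 is therefore the primal–dual form of the Hoffman–Kruskal theorem.

### 3.2 Stable marriage with transfers

Let $G=(U,V;E)$ be a simple bipartite graph, and suppose that every node $t$ has a strict preference order on the set $D(t)$ of its edges. Being uncovered is worse than any edge. Let $\varphi(e)$ consist of $e$ and of the edges that are better than $e$ at a common endnode.

Let $\Phi$ be the $E\times E$ matrix whose row $e$ is the incidence vector of $\varphi(e)$, and let $N$ be the node–edge incidence matrix. Of two adjacent edges exactly one is better at their common node, so
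$$\Phi+\Phi^T=N^TN. \tag{5}$$

**Lemma 3.4.** *The matrix $M=\begin{pmatrix}\Phi&N^T\\-N&0\end{pmatrix}$ is positive semidefinite and principally unimodular.*

*Proof.* For $z=(x,p)$, equation (5) gives $z^TMz=\frac12\|Nx\|^2\geqslant0$.

Consider a nonsingular principal submatrix, indexed by $F\subseteq E$ and $H\subseteq U\cup V$. By deleting the other edges we may assume that $F=E$. It suffices to show that for integer $a$ and $b$ the unique solution of the following system is integer:
$$\begin{aligned}
x(\varphi(e))+p_u+p_v&=a_e &&\text{if } e=uv\in E,\\
x(D(t))&=b_t&&\text{if } t\in H,\\
p_t&=0&&\text{if } t\notin H.
\end{aligned}\tag{6}$$

Let $d(t)=|D(t)|$. For $0\leqslant i\leqslant d(t)$, let $D_i(t)$ be the set of the $i$ best edges at $t$. Define
$$\xi(v,j)=p_v+x(D_j(v))\quad(v\in V),\qquad \xi(u,i)=-p_u-x(D_i(u))\quad(u\in U).$$
If $e=uv$ is the $i$-th best edge at $u$ and the $j$-th best at $v$, then its equation in (6) gives
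$$\xi(v,j)-\xi(u,i-1)=a_e,\qquad \xi(v,j-1)-\xi(u,i)=a_e. \tag{7}$$
The other equations become
$$\xi(t,d(t))-\xi(t,0)=\pm b_t\quad(t\in H),\qquad \xi(t,0)=0\quad(t\notin H), \tag{8}$$
with the plus sign on $V$ and the minus sign on $U$.

Conversely, let $\xi$ satisfy (7) and (8). Subtracting the two equations in (7) gives
$$\xi(v,j)-\xi(v,j-1)=\xi(u,i-1)-\xi(u,i).$$
Let $x_e$ be this common value, and put $p_v=\xi(v,0)$ and $p_u=-\xi(u,0)$. We obtain a solution of (6) that gives back $\xi$. Hence (7)–(8) has a unique solution.

Each equation in (7)–(8) prescribes an integer value for one variable or for a difference of two variables. So $\lfloor\xi\rfloor$ is a solution whenever $\xi$ is. By uniqueness $\xi$ is integer, and therefore so are $x$ and $p$. □

Now let $g\in\mathbb Z^E$, where $g_e$ is the surplus that the endnodes of $e$ share if they are matched. An *outcome* is a pair $(K,p)$ of a matching $K$ and a vector $p\in\mathbb Z_+^{U\cup V}$, such that $p_u+p_v=g_{uv}$ for $uv\in K$ and $p_t=0$ at uncovered nodes. Each node prefers a larger share, and breaks ties by its preference order. An edge $e\notin K$ *blocks* the outcome if $g_e$ can be split into two nonnegative integers so that both endnodes are strictly better off. The outcome is *stable* if no edge blocks it.

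This covers the one-to-one job market of Crawford and Knoer [10] with strict quasi-linear preferences and unrestricted integer salaries. Suppose that node $t$ has a real value $a_{t,e}$ for edge $e$, and value 0 for being uncovered. Strictness means that the fractional parts of the values at $t$ are distinct and nonzero. Order $D(t)$ by decreasing fractional part, put $g_{e}=\lfloor a_{u,e}\rfloor+\lfloor a_{v,e}\rfloor$ for $e=uv$, and let $p_t$ be the integer part of the utility of $t$.

**Theorem 3.5.** *For every simple bipartite graph with strict preferences and every $g\in\mathbb Z^E$, the following system, with variables $x\in\mathbb R^E$ and $p\in\mathbb R^{U\cup V}$, is feasible and box-TDI:*
$$\begin{aligned}
x\geqslant0,\qquad p&\geqslant0,\\
x(D(t))&\leqslant1&&\text{if } t\in U\cup V,\\
x(\varphi(e))+p_u+p_v&\geqslant g_e+1&&\text{if } e=uv\in E,\\
p(U\cup V)&\leqslant gx.
\end{aligned}\tag{9}$$
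*Its solution set is the convex hull of the vectors $(\chi^K,p)$ of the stable outcomes.*

*Proof.* We first identify the integer solutions. If $x=\chi^K$ for a matching $K$, then the inequality of an edge $uv\in K$ says that $p_u+p_v\geqslant g_{uv}$. Given these inequalities and $p\geqslant0$, the last inequality of (9) holds exactly when all of them are tight and $p$ vanishes at uncovered nodes. For integer $p$, this means that $(K,p)$ is an outcome.

Let $e=uv\notin K$. To gain from $e$, an endnode $t$ needs a share of at least $p_t+1$ if it has a better edge in $K$, and at least $p_t$ otherwise. So $e$ does not block if and only if $p_u+p_v+|K\cap\varphi(e)|\geqslant g_e+1$. Hence the integer solutions of (9) are exactly the stable outcomes.

Let $M$ be the matrix of Lemma 3.4, and let $z=(x,p)$ and $q=(-g-\mathbf 1,\mathbf 1)$. Without its last inequality, (9) is the system $z\geqslant0$, $w\geqslant0$. This system is satisfied by $x=0$ and large $p$, so $S(M,q)\neq\emptyset$ by positive semidefiniteness.

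Since $z^TMz=\frac12\sum_t x(D(t))^2$ and $x(E)=\frac12\sum_tx(D(t))$, we have the identity
$$z^Tw+\frac12\sum_{t}x(D(t))\bigl(1-x(D(t))\bigr)+\bigl(gx-p(U\cup V)\bigr)=0. \tag{10}$$
If $z$ satisfies (9), then all three terms of (10) are nonnegative. Thus $z^Tw=0$ and $z\in S(M,q)$.

Conversely, the first two terms of (10) vanish at every integer point of $S(M,q)$, so these points satisfy (9). By Lemma 3.4 and Theorem 3.2, $S(M,q)$ is the convex hull of its integer points. Hence (9) is a description of $S(M,q)$, and all the assertions follow from Theorem 3.2. □

For $g=0$ the system forces $p=0$, and stable outcomes are stable matchings. Substituting $p=0$ in (1) shows that Rothblum's system is box-TDI. By Theorem 3.1, it remains TDI even if arbitrary rational bounds are also imposed on the quantities $x(\varphi(e))$.

The system (9) makes sense in any graph. For $g=0$ the following corollary is known from [1] and [7].

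**Corollary 3.6.** *For any simple graph with strict preferences and any integer $g$, the polytope (9) has half-integer vertices, and every integer cost has a half-integer dual optimal solution.*

*Proof.* Form the bipartite double cover. It has nodes $t',t''$ for each node $t$, and edges $u'v''$ and $v'u''$ for each edge $uv$, with inherited preferences and surpluses. The solutions of the original system correspond to the solutions in the cover that are symmetric under exchanging the two copies. Averaging a point with its mirror image maps the integer polytope of the cover onto these symmetric solutions. So the original vertices are half-integer.

Put the integer cost $c$ on both copies. By averaging, the minimum in the cover is $2\,\mathrm{opt}$. Take an identity (1) for the cover with integer coefficients, and restrict it to symmetric vectors. It expresses $2(cz-\mathrm{opt})$ as a nonnegative integer combination of the original slacks. □

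### 3.3 Popular matchings

Let $G$ be bipartite again. For matchings $K$ and $L$, let $\mathrm{vote}(K,L)$ be the number of nodes that prefer $K$ minus the number that prefer $L$. Given $\gamma\in\mathbb Z^E$, call a maximum cardinality matching $K$ *$\gamma$-popular* if
$$2\bigl(\gamma(K)-\gamma(L)\bigr)+\mathrm{vote}(K,L)\geqslant0$$
for every maximum cardinality matching $L$. For $\gamma=0$ these are the popular maximum matchings of [16].

**Corollary 3.7.** *In a simple bipartite graph with strict preferences, a $\gamma$-popular matching exists for every $\gamma\in\mathbb Z^E$. Let $\Lambda>\sum_e(|\gamma_e|+1)$ be an integer, and let $g=\gamma+\Lambda\mathbf 1$. Then the convex hull of the $\gamma$-popular matchings is the projection of (9) to the variables $x$.*

*Proof.* For a matching $K$, put $h(e)=|K\cap\varphi(e)|-1$. This is $0$ or $\pm1$, and it is $0$ on $K$. Counting votes at the endnodes of the edges of $L$, and then at the remaining nodes, gives
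$$\mathrm{vote}(K,L)=2h(L)+\nu(L), \tag{11}$$
where $\nu(L)$ is the number of nodes covered by $K$ but not by $L$.

The vector $\chi^K$ extends to a solution of (9) if and only if some $p\geqslant0$ satisfies $p_u+p_v\geqslant g_{uv}-h(uv)$ on all edges and $p(U\cup V)\leqslant g(K)$. By duality for bipartite matchings, this holds exactly when $K$ has maximum weight for $g-h$. By the choice of $\Lambda$, this means that $K$ has maximum cardinality and
$$\gamma(K)-\gamma(L)+h(L)\geqslant0\qquad\text{for every maximum cardinality matching } L. \tag{12}$$
By (11), such a matching $K$ is $\gamma$-popular.

Conversely, let $K$ be $\gamma$-popular. The left side of (12) is additive over the components of $K\triangle L$. Each component is an even cycle or a path with an even number of edges, so switching $K$ along one component gives a maximum cardinality matching. We may therefore assume that there is only one component, and then $\nu(L)\leqslant1$. By (11) the left side of (12) is at least $-\frac12$. As it is an integer, (12) holds.

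So the integer points of the projection are exactly the $\gamma$-popular matchings. The projection is nonempty and integer by Theorem 3.5. □

## 4 Acknowledgement

Several ideas used above come from earlier work. The equivalence of column sufficiency and convexity is due to Cottle, Pang and Venkateswaran [9]. Correcting signs by adding a multiple of (4) is an abstract form of the last step in [17]; see also [7]. Identity (10) extends the self-duality observed by Roth, Rothblum and Vande Vate [18], which Huang and Kavitha [15] developed for popular fractional matchings using node variables. The partial sums in Lemma 3.4 appear in [22] and [24]. That lemma is a non-symmetric relative of Bouchet's theorem that circle graphs have principally unimodular orientations [5].
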